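\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{Learning the Critical Batch Size: Iteration and Stochastic First-order Oracle Complexities when the Problem Parameters Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth nonconvex problems, stochastic gradient descent (SGD) at its critical batch size is optimal in both iterations and stochastic first-order oracle (SFO) calls. That batch size depends on quantities that are unknown before training. We determine how much it costs to learn it during training. First, we give a method that is not told the smoothness $L$, the initial gap $\Delta$, the noise level $\sigma$, the noise tail index, or the precision $\eps$. Under bounded variance and for all small $\eps$, it uses $O(L\Delta/\eps^2)$ iterations and $O(L\Delta\sigma^2/\eps^4)$ SFO calls, with absolute constants and no logarithmic factors. Second, we prove that no method has these two bounds uniformly over all problems. Write $\kappa=L\Delta/\eps^2$ and let $B$ be the order of the critical batch size. A method that spends $O(\kappa^{1/\gamma})$ calls on noiseless problems needs $\Omega(B^\gamma)$ iterations on some noisy ones. Our method attains this trade-off for every $\gamma\in(0,1]$, up to logarithms in the additive terms. Finally, for noise with a bounded $p$-th moment, one method attains both tuned rates for all $p\in(4/3,2]$, whereas no method attains them both at $p=2$ and at some $p<4/3$.
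\end{abstract}

\section{Introduction}
\subsection{Background}
Training with mini-batches has two costs. The number $K$ of iterations measures sequential time, and the number $N$ of stochastic gradients, called the SFO complexity, measures work. Experiments show that enlarging the batch reduces $K$ at little cost in $N$ until a critical batch size is reached \cite{mccandlish,shallue}.

Consider finding a point with gradient norm at most $\eps$ for an $L$--smooth function with initial gap $\Delta$ and gradient variance $\sigma^2$. Imaizumi and Iiduka \cite{source} minimized an upper bound on the SFO complexity of SGD over the batch size; see also \cite{glz}. For a constant learning rate $\alpha$, their critical batch size is
\[
b^\star=\frac{2L\alpha\sigma^2}{(2-L\alpha)\eps^2}.
\]
With $\alpha=1/L$, it gives $K=O(L\Delta/\eps^2)$ and $N=O(L\Delta\sigma^2/\eps^4)$. Neither order can be improved by any method \cite{carmon,arjevani}. If the noise has only a bounded $p$-th moment, with $p\in(1,2]$, the corresponding batch size has order $(\sigma/\eps)^{p/(p-1)}$. See \cite{hubler} for the upper bound and \cite{zhang,liu} for lower bounds.

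\subsection{Motivation}
Imaizumi and Iiduka point out that $b^\star$ is hard to set in advance because $L$ and $\sigma$ are unknown. They estimate the critical batch size for one learning-rate schedule from a measured value for another. The training runs needed for such a measurement have their own cost. We therefore ask: \emph{can a method that knows none of the parameters match SGD at its critical batch size in both $K$ and $N$, when all of its work is counted?}

Earlier work addresses parts of this question. Norm tests choose the batch size from a noise-to-signal ratio \cite{byrd,de}, but their analyses assume that the test holds for the true variance. AdaGrad-Norm needs no parameters, but it loses logarithms and the optimal dependence on $L$ and $\Delta$ \cite{faw}. Search-based methods match the tuned SFO complexity up to logarithms, given parameter ranges and light-tailed noise \cite{attia,khaled}. More recently, Jiang et al.\ \cite{jiang} obtained the optimal exponents in the number of oracle calls without problem parameters. The preprint \cite{heavy} obtains the tuned gradient complexity under unknown heavy tails, given an upper bound on the initial gap. Ji and Lan \cite{jilan} adapt both step sizes and batch sizes on convex problems. To our knowledge, the pairs $(K,N)$ attainable on nonconvex problems with unknown parameters have not been determined.

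\subsection{Contribution}
Throughout the paper,
\begin{equation}\label{eq:kB}
q:=\frac{p}{p-1},\qquad \kappa:=\frac{L\Delta}{\eps^2},\qquad B:=1+\Big(\frac{\sigma}{\eps}\Big)^{q}.
\end{equation}
The tuned complexities are $K\asymp\kappa$ and $N\asymp\kappa B$. Bounded variance is the case $p=q=2$.

\subsubsection{A method that learns the critical batch size}
Algorithm \ref{alg:main} takes an exponent $\gamma\in(0,1]$ and an arbitrary initial step length. It uses only mini-batch averages of gradients. Under bounded variance, it matches both tuned complexities up to an absolute constant once $\eps$ is small (Theorems \ref{thm:upper} and \ref{thm:rates}(i)).

\subsubsection{The price of not knowing the critical batch size}
The restriction to small $\eps$ cannot be removed. Suppose that a method has optimal SFO complexity on all problems. Then it needs $\Omega(B)$ iterations on a problem that a tuned method solves in $O(1)$ iterations and $O(B)$ calls. On that problem, batching gains it only a constant factor. It can reduce this delay only by spending more calls on noiseless problems. Table \ref{tab:one} gives the trade-off (Theorems \ref{thm:lower} and \ref{thm:frontier}).

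\begin{table}[ht]
\centering
\caption{Complexities for $\kappa$ above an absolute constant. The symbol $\tilde O$ hides powers of $\log(2B)$. In the last row, the bound on $N$ is the hypothesis and the bound on $K$ is the conclusion.}\label{tab:one}
\begin{tabular}{llll}
\toprule
Method & Given & SFO complexity $N$ & Iterations $K$\\
\midrule
Tuned \cite{source,hubler} & $L,\Delta,\sigma,p,\eps$ & $O(\kappa B)$ & $O(\kappa)$\\
Algorithm \ref{alg:main} ($p=2$, $\sigma>0$, $\eps\to0$) & nothing & $O(\kappa B)$ & $O(\kappa)$\\
Algorithm \ref{alg:main} (all problems) & $L,\eps$ & $O(\kappa B+\kappa^{1/\gamma})+\tilde O(B)$ & $O(\kappa)+\tilde O(B^\gamma)$\\
Any method & $L,\eps$ & $O(\kappa^{1/\gamma})$ when $\sigma=0$ & $\Omega(B^\gamma)$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{A threshold for the noise tails}
For fixed $L,\Delta,\sigma$, the tuned rates are $K=O(\eps^{-2})$ and $N=O(\eps^{-2-q})$. One method can attain them for two exponents $q<q'$ if $q'<q+2$, and no method can if $q'>q+2$ (Theorem \ref{thm:rates}). Starting from bounded variance, the threshold is $p=4/3$.

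\section{Nonconvex Optimization and Mini-batch Methods}
\subsection{Nonconvex optimization with unknown parameters}
A problem consists of a function $f\colon\R^d\to\R$, an initial point $\theta_0$, and an oracle $\mathsf G$. The dimension $d$ is arbitrary. The class $\mathcal P_p(L,\Delta,\sigma)$ contains the problems that satisfy the following conditions.
\begin{enumerate}
\item[(C1)] $\nabla f$ is $L$--Lipschitz and $f(\theta_0)-\inf f\le\Delta$.
\item[(C2)] For every $\theta$, $\E_\xi[\mathsf G_\xi(\theta)]=\nabla f(\theta)$ and $\E_\xi\|\mathsf G_\xi(\theta)-\nabla f(\theta)\|^p\le\sigma^p$.
\item[(C3)] Every oracle call uses a fresh independent sample $\xi$.
\end{enumerate}
A \emph{mini-batch gradient of size $b$} is the average of $b$ calls at one point. Sampling is with replacement, so $b$ is unrestricted. Function values are not available.

A \emph{method} may be randomized. In each iteration, it chooses a nonempty finite list of points using its history, and receives one oracle answer for each entry. Entries may repeat. After iteration $i\ge0$, it names an output $\hat\theta_i$. Let $N_i$ be the number of calls made up to then. The method \emph{solves a problem within $(K,N)$} at precision $\eps$ if, with probability at least $2/3$,
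\[
\|\nabla f(\hat\theta_i)\|\le\eps\quad\text{for some } i\le K \text{ with } N_i\le N.
\]
The lower bounds hold for this general model. Our algorithm uses less: each iteration is one mini-batch gradient at one point. It also guarantees more, since all of its later outputs remain $\eps$--stationary.

\subsection{Algorithm}
\subsubsection{Blocks of normalized SGD}
Algorithm \ref{alg:block} takes $m$ normalized steps and records three averages. The average $G$ measures the gradient, $V$ measures the sampling noise, and $W$ measures how much the gradient changes along a step.

\begin{algorithm}[ht]
\caption{$\mathrm{Block}(\theta,\alpha,m,b)$}\label{alg:block}
\begin{algorithmic}[1]
\STATE $x_0\gets\theta$
\FOR{$t=0,\dots,m-1$}
\STATE draw independent mini-batch gradients $g_t,g_t'$ of size $b$ at $x_t$
\STATE $u_t\gets g_t/\|g_t\|$ (zero if $g_t=0$), \quad $x_{t+1}\gets x_t-\alpha u_t$
\STATE draw $y_t$ uniformly from the segment $[x_t,x_{t+1}]$
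\STATE draw independent mini-batch gradients $h_t,h_t'$ of size $b$ at $y_t$
\ENDFOR
\STATE $G\gets\frac1m\sum_t\|g_t\|$, \quad $V\gets\frac1m\sum_t(\|g_t-g_t'\|+\|h_t-h_t'\|)$, \quad $W\gets\frac1m\sum_t\|g_t-h_t\|$
\STATE the block is \emph{noisy} if $V>G/13$; otherwise \emph{curved} if $W>3G/13$; otherwise \emph{accepted}
\end{algorithmic}
\end{algorithm}

The noise test is a first-moment, block-averaged version of the norm test \cite{byrd} and the gradient noise scale \cite{mccandlish}. Using a random point of the step in place of function values is an idea from nonsmooth optimization \cite{zhanglin,cutkosky}.

\subsubsection{Batch sizes and learning rates}
Algorithm \ref{alg:main} runs in stages. Every block of stage $j$ has $mb=2^j$, so halving $m$ doubles the batch size. There are two tracks, each with a point $\theta^i$ and a step length $\alpha^i$. To \emph{reset} track $i$ means to set $(\theta^i,\alpha^i)\gets(\theta_0,r)$.

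\begin{algorithm}[ht]
\caption{Normalized SGD with a learned batch size}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\theta_0$, exponent $\gamma\in(0,1]$, initial step length $r>0$
\STATE $m\gets1$, \ $S\gets1$, \ $S'\gets0$, \ $\hat\theta\gets\theta_0$
\FOR{$j=1,2,\dots$}
\STATE $m\gets\min\{4m,2^{\lfloor\gamma j\rfloor}\}$
\STATE if $S\ge2S'$, reset track 1 and set $S'\gets S$
\STATE reset track 2
\FOR{$j^2$ repetitions}
\FOR{$i=1,2$}
\STATE run $\mathrm{Block}(\theta^i,\alpha^i,m,2^j/m)$
\STATE if it is accepted, $\theta^i\gets x_m$; if it is curved, $(\theta^i,\alpha^i)\gets(\theta_0,\alpha^i/2)$
\ENDFOR
\STATE $S\gets S+m$
\STATE if either block was noisy, $m\gets\lceil m/2\rceil$
\ENDFOR
\STATE take the block of this stage with the least $G$, and draw $z$ uniformly from its points $x_t$, $0\le t<m$, where $m$ is that block's length
\STATE draw one mini-batch gradient of size $2^j$ at each of $z$ and $\hat\theta$
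\STATE if the one at $z$ has smaller norm, $\hat\theta\gets z$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The output at any time is the current $\hat\theta$. The length $m$ is always a power of two and at most $2^j$, so the batch sizes are integers.

Resets are needed because the tests can be misled until about $B$ samples have been seen, and $B$ is unknown. Track 2 is reset whenever the work has roughly doubled, which protects the SFO complexity. Track 1 is reset only when the number of steps has doubled, which protects the iteration complexity.

\section{Our Results}
Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and $\gamma$. Its value may change between occurrences.

\subsection{Upper bounds on the iteration and SFO complexities}
\begin{theorem}[Complexities without problem parameters]\label{thm:upper}
Run Algorithm \ref{alg:main} on a problem in $\mathcal P_p(L,\Delta,\sigma)$. For $\eps>0$, define $\kappa$ and $B$ by \eqref{eq:kB}, and let
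\[
\ell:=\log\Big(2+B+\frac{Lr+\Delta/r}{\eps}\Big),\qquad
\tilde\kappa:=\kappa+\frac{\Delta}{r\eps}+\Big(1+\frac{Lr}{\eps}\Big)\ell^{4q}.
\]
With probability at least $0.9$, the algorithm reaches a time after which every output satisfies $\|\nabla f(\hat\theta)\|\le\eps$, using at most
\[
K=C\big(\tilde\kappa+B^\gamma\ell^{4q}\big)\ \text{iterations}
\quad\text{and}\quad
N=C\big(\tilde\kappa B+\tilde\kappa^{1/\gamma}\big)\ \text{oracle calls}.
\]
\end{theorem}

For any fixed $r$, we have $\tilde\kappa/\kappa\to1$ as $\eps\to0$. A poor initial step length therefore affects only lower-order terms.

\subsection{Lower bound for all methods}
\begin{theorem}[Few calls and few iterations are incompatible]\label{thm:lower}
There is an absolute constant $c$ such that, for all $L,\eps>0$, $p\in(1,2]$, and integers $k,n\ge1$, no method has both of the following properties at precision $\eps$:
\begin{enumerate}
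\item[\rm(i)] it solves every problem in $\mathcal P_p(L,\,ck\eps^2/L,\,0)$ within $(\infty,n)$;
\item[\rm(ii)] it solves every problem in $\mathcal P_p(L,\,c\eps^2/L,\,c\eps n^{1/q})$ within $(k,\infty)$.
\end{enumerate}
The method may depend on $L,\eps,p,k$, and $n$.
\end{theorem}

The proof builds a short noisy problem whose oracle usually returns the exact gradient of a long noiseless problem. The long problem forces the method to spread its $n$ calls over at least $k$ iterations. During that time, the short problem is unlikely to reveal itself. Oracles with rare informative answers also underlie the lower bounds of \cite{arjevani} and the limits on adaptivity in convex optimization in \cite{attia,khaled,price}. Here they are combined with a lower bound on sequential depth.

\subsection{Trade-off between the two complexities}
\begin{theorem}[Price of an unknown critical batch size]\label{thm:frontier}
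Fix $\gamma\in(0,1]$ and $p\in(1,2]$. Consider methods that are given $L$ and $\eps$, but neither $\Delta$ nor $\sigma$.
\begin{enumerate}
\item[\rm(i)] Algorithm \ref{alg:main} with $r=\eps/L$ solves every problem in $\mathcal P_p(L,\Delta,\sigma)$ within
\[
K=C\big(\kappa+B^\gamma\log^{4q}(2B)\big),\qquad
N=C\big(\kappa B+\kappa^{1/\gamma}+B\log^{4q}(2B)\big).
\]
\item[\rm(ii)] Suppose that, for every $\Delta$, a method solves all problems in $\mathcal P_p(L,\Delta,0)$ within $(\infty,C'(1+\kappa)^{1/\gamma})$. There is $c'>0$, depending only on $C',p,\gamma$, with the following property. Whenever $\kappa\ge c$ and $c'B^\gamma\ge1$, the method fails to solve some problem in $\mathcal P_p(L,\Delta,\sigma)$ within $(c'B^\gamma,\infty)$.
\end{enumerate}
\end{theorem}

The method in (i) satisfies the hypothesis of (ii). Thus neither of the exponents $\gamma$ and $1/\gamma$ can be lowered without raising the other.

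\subsection{Iteration and SFO complexities for small $\eps$}
We say that a method \emph{matches tuning at $p$} if, for all fixed $L,\Delta,\sigma>0$, it solves every problem in $\mathcal P_p(L,\Delta,\sigma)$ within $(O(\eps^{-2}),O(\eps^{-2-q}))$ as $\eps\to0$. The implied constants may depend on $L,\Delta,\sigma$, and $p$.

\begin{theorem}[When tuning is unnecessary]\label{thm:rates}
\leavevmode
\begin{enumerate}
\item[\rm(i)] Take $\gamma=2/3$ and $r=1$. There is an absolute constant $C_0$ such that, for all $L,\Delta,\sigma>0$ and all $\eps\le\eps_0(L,\Delta,\sigma)$, Algorithm \ref{alg:main} solves every problem in $\mathcal P_2(L,\Delta,\sigma)$ within
\[
\Big(C_0\frac{L\Delta}{\eps^2},\ C_0\frac{L\Delta\sigma^2}{\eps^4}\Big).
\]
\item[\rm(ii)] Let $q_0\ge2$. Algorithm \ref{alg:main} with $\gamma=2/(2+q_0)$ and $r=1$ matches tuning at every $p$ whose conjugate exponent $q$ lies in $[q_0,q_0+2)$.
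\item[\rm(iii)] No method, even one given $L$ and $\eps$, matches tuning at two indices $p,p'$ whose conjugate exponents satisfy $q'>q+2$.
\end{enumerate}
\end{theorem}

In particular, $\gamma=1/2$ serves every $p\in(4/3,2]$. Any method with SFO complexity $O(\eps^{-4})$ under bounded variance loses the iteration complexity $O(\eps^{-2})$ when $p<4/3$.

\section{Conclusion and future work}
The critical batch size can be learned during training. Under bounded variance, this costs only an absolute constant factor at high precision. Uniformly over problems it has a polynomial cost, which can be paid in iterations or in oracle calls, and we determined the exponents of that trade-off.

The results are theoretical, and we have not optimized the constants, which are large. The guarantee is in probability rather than in expectation. We do not know whether the logarithms in the additive terms are necessary, so the endpoint $p=4/3$ remains open. The lower-order terms depend polynomially on $r$ and $1/r$, and reducing this dependence is another open question.

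\appendix
\section{Appendix}
\subsection{Lemmas}
We use the von Bahr--Esseen inequality \cite{vbe} in the following form. Martingale differences $X_i$ in a Euclidean space satisfy
\begin{equation}\label{eq:vbe}
\E\Big\|\sum_iX_i\Big\|^p\le2\sum_i\E\|X_i\|^p\qquad(1<p\le2).
\end{equation}
It follows by induction from $\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2\|y\|^p$. This inequality holds because $x\mapsto\|x\|^{p-2}x$ is $(p-1)$--H\"older with constant $2^{2-p}$.

Fix $\eps>0$. Since $\sigma\le\eps B^{1/q}$, \eqref{eq:vbe} shows that the error $e$ of a mini-batch gradient of size $b$ satisfies
\begin{equation}\label{eq:sb}
(\E\|e\|^p)^{1/p}\le s_b:=2\eps(B/b)^{1/q}.
\end{equation}
The following two quantities appear only in the analysis:
\[
\tau:=\eps/1000,\qquad \bar b:=16000^qB.
\]
Note that $b\ge\bar b$ implies $s_b\le\tau/8$. For a block, define
\begin{gather*}
Z_t:=\|g_t-\nabla f(x_t)\|+\|h_t-\nabla f(y_t)\|,\qquad Z:=\frac1m\sum_tZ_t,\\
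c_t:=\|\nabla f(y_t)-\nabla f(x_t)\|,\qquad
\bar c_t:=\int_0^1\|\nabla f(x_t-s\alpha u_t)-\nabla f(x_t)\|\,ds.
\end{gather*}
A block of stage $j$ is \emph{reliable} if the following four statements hold.
\begin{enumerate}
\item[(R1)] $Z\le V+\tau$.
\item[(R2)] If $b\ge\bar b$, then $V\le\tau$.
\item[(R3)] $\frac1m\sum_t\|\nabla f(x_t)\|\le G+\tau$.
\item[(R4)] $\sum_t\bar c_t\le2\sum_tc_t+2L\alpha j$.
\end{enumerate}
The next lemma shows that reliability depends on the product $mb$. It holds even when the batch size itself is much too small.

\begin{lemma}\label{lem:reliable}
Given the history before a block of stage $j$, the probability that the block is unreliable is at most $C_1(B/2^j)^{p-1}$, where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given the history before step $t$. Put
\[
V_t:=\|g_t-g_t'\|+\|h_t-h_t'\|,\qquad Y_t:=\|g_t\|-\|\nabla f(x_t)\|.
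\]
If $e,e'$ are independent and $\E e'=0$, Jensen's inequality gives $\E\|e\|\le\E\|e-e'\|$. Apply this at $x_t$, and at $y_t$ after conditioning on $y_t$. With \eqref{eq:sb} and one more use of Jensen's inequality, we obtain
\[
\E_tZ_t\le\E_tV_t\le4s_b,\qquad \E_tY_t\ge0.
\]
Let $X_t$ be any one of $Z_t,V_t,Y_t$. Its conditional $L^p$ norm is at most $4s_b$, so that of $X_t-\E_tX_t$ is at most $8s_b$. By \eqref{eq:vbe}, Markov's inequality, and $mb=2^j$,
\[
\Pr\Big(\Big|\frac1m\sum_t(X_t-\E_tX_t)\Big|>\frac\tau2\Big)
\le\frac{2m(8s_b)^p}{(m\tau/2)^p}
=2\cdot32000^p\Big(\frac B{2^j}\Big)^{p-1}.
\]
If none of these three deviations exceeds $\tau/2$, then (R1)--(R3) hold.

For (R4), note that $0\le c_t\le L\alpha$, and that $\bar c_t$ is the conditional mean of $c_t$ just before $y_t$ is drawn. A random variable $X\in[0,1]$ satisfies $\E e^{-X}\le1-\E X/2\le e^{-\E X/2}$. Hence
\[
\E\exp\Big(\sum_t\frac{\bar c_t/2-c_t}{L\alpha}\Big)\le1.
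\]
By Markov's inequality, (R4) fails with probability at most $e^{-j}\le(B/2^j)^{p-1}$.
\end{proof}

Call a block \emph{small} if $G\le13\tau$.

\begin{lemma}\label{lem:verdict}
Consider a reliable block of stage $j$ that is not small.
\begin{enumerate}
\item[\rm(i)] If it is noisy, then $b<\bar b$.
\item[\rm(ii)] If it is curved, then $\alpha>\tau/L$.
\item[\rm(iii)] If it is accepted, then $f(x_0)-f(x_m)\ge\alpha(m\tau-2L\alpha j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda:=G/13>\tau$. A noisy block has $V>\lambda>\tau$, so (R2) gives (i). In the other two cases $V\le\lambda$, and (R1) gives $Z\le2\lambda$. The triangle inequality gives $|W-\frac1m\sum_tc_t|\le Z$.

If the block is curved, then $L\alpha\ge\frac1m\sum_tc_t\ge W-Z>\lambda>\tau$, which is (ii).

For (iii), integrate along a step:
\[
f(x_t)-f(x_{t+1})=\alpha\int_0^1\langle\nabla f(x_t-s\alpha u_t),u_t\rangle\,ds
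\ge\alpha(\|g_t\|-Z_t-\bar c_t).
\]
Summing over $t$ and using (R4), we get
\[
f(x_0)-f(x_m)\ge\alpha\big(m(G-3Z-2W)-2L\alpha j\big).
\]
An accepted block has $W\le3\lambda$, so $G-3Z-2W\ge13\lambda-6\lambda-6\lambda>\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\paragraph{Step 1: the good event.}
Let $j_0$ be the least positive integer such that
\begin{equation}\label{eq:j0}
2^{j_0}\ge\bar b,\qquad
\sum_{j\ge j_0}2j^2C_1\Big(\frac B{2^j}\Big)^{p-1}\le0.05,\qquad
\sum_{j\ge j_0}4\Big(\frac B{2^j}\Big)^{1/q}\le0.01.
\end{equation}
Each sum is at most $C$ times its first term. Therefore $2^{j_0}\le CB\log^{2/(p-1)}(2B)$. Let $j_1\ge128$ be the least integer such that $2^{j_1}\ge\max\{4^{j_0}/\bar b,\ 2Lr/\tau\}$. Then
\begin{equation}\label{eq:j1}
j_0\le j_1\le C\ell,\qquad 2^{j_1}\le C\big(B\ell^{4/(p-1)}+Lr/\eps\big).
\end{equation}

Let $\mathcal G$ be the event that all blocks of all stages $j\ge j_0$ are reliable. Stage $j$ has $2j^2$ blocks, so Lemma \ref{lem:reliable} and \eqref{eq:j0} give $\Pr(\mathcal G)\ge0.95$.

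Let $J$ be the first stage $j\ge j_0$ that contains a small block, with $J=\infty$ if there is none. Steps 2--5 bound the cost of stages $1,\dots,J$ on $\mathcal G$. On this event, Lemma \ref{lem:verdict} applies to every block of the stages $j_0\le j<J$.

\paragraph{Step 2: the batch size does not overshoot.}
Let $m_j$ be the value of the control variable $m$ after the last repetition of stage $j$, and let $m_0=1$. Every block of stage $j$ has length between $m_j$ and $4m_{j-1}$.

Suppose $j_0\le j<J$. By Lemma \ref{lem:verdict}(i), a noisy block has $m>2^j/\bar b\ge1$. It therefore causes $m$ to be halved, to a value above $2^{j-1}/\bar b$. Since $m\le2^j$ at the start of the stage, each track has at most $j$ noisy blocks in stage $j$. Moreover,
\[
m_j\ge\min\{4m_{j-1},\mu_j\},\qquad\text{where}\quad \mu_j:=\tfrac12\min\{2^{\gamma j},2^j/\bar b\}.
\]
Since $\mu_j\le2\mu_{j-1}$ and $m_{j_0}\ge1$, induction gives $m_j\ge\min\{4^{j-j_0},\mu_j\}$. For $j\ge j_1$, we have $4^{j-j_0}\ge2^j/\bar b$. Thus
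\begin{equation}\label{eq:m}
m_j\ge\mu_j\qquad(j_1\le j<J).
\end{equation}

\paragraph{Step 3: a track has few accepted steps.}
Suppose a track is reset at the start of stage $u\ge j_0$ and is not reset again through stage $j<J$. By Lemma \ref{lem:verdict}(ii), its step length is halved only while it exceeds $\tau/L$. So in these stages the track has at most $j_1$ curved blocks, and its step length stays at least $\min\{r,\tau/(2L)\}$.

Split this period into stretches with a fixed step length $\alpha$. Each stretch starts at $\theta_0$. Within a stretch, the point of the track moves only through accepted blocks, so their total decrease of $f$ is at most $\Delta$. If the stretch has $\nu$ accepted blocks, Lemma \ref{lem:verdict}(iii) shows that their total length is at most
\[
\frac{\Delta}{\tau\alpha}+\frac{2Lr}{\tau}\,j\nu.
\]
The values of $1/\alpha$ form a geometric sequence with sum at most $2/r+4L/\tau$. The track has at most $j^3$ blocks through stage $j$. Hence the total length of its accepted blocks in stages $u,\dots,j$ is at most
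\begin{equation}\label{eq:A}
A_j:=\frac{4L\Delta}{\tau^2}+\frac{2\Delta}{\tau r}+\frac{2Lr}{\tau}j^4.
\end{equation}

\paragraph{Step 4: SFO complexity.}
Let $j_1\le j<J$. Track 2 is reset at the start of stage $j$. Of its $j^2$ blocks, at most $j$ are noisy and at most $j_1\le j$ are curved. At least $j^2/2$ are therefore accepted. By \eqref{eq:m} and \eqref{eq:A},
\begin{equation}\label{eq:key}
j^2\min\{2^{\gamma j},2^j/\bar b\}\le4A_j.
\end{equation}
Since $\kappa\le e^{2\ell}$, this implies $2^{\gamma j}\le4\bar bA_j\le Ce^{3\ell}j^4$, and so $j\le C\ell$. Together with \eqref{eq:j1}, it follows that $J\le C\ell$. In particular, $J$ is finite and $A_J\le C\tilde\kappa$.

Stage $j$ makes $(8j^2+2)2^j$ calls, so stages $1,\dots,J$ make at most $20J^22^J$ calls. If $J\le j_1$, this is at most $C\tilde\kappa B$ by \eqref{eq:j1} and the identity $4q=4+4/(p-1)$. If $J>j_1$, apply \eqref{eq:key} with $j=J-1$. Since $j^22^j\le(j^22^{\gamma j})^{1/\gamma}$, we get
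\[
J^22^J\le8j^22^j\le8\big(4\bar bA_J+(4A_J)^{1/\gamma}\big)\le C\big(\tilde\kappa B+\tilde\kappa^{1/\gamma}\big).
\]
This is the bound on $N$.

\paragraph{Step 5: iteration complexity.}
Let $T_j$ be the total length of the blocks of one track in stage $j$; it is the same for both tracks. Let $S_j:=1+T_1+\dots+T_j$, which is the value of $S$ after stage $j$. Stage $j$ takes $8T_j+2\le10T_j$ iterations, so it suffices to bound $S_J$.

For $j\ge2$, every block of stage $j$ has length at most
\begin{equation}\label{eq:len}
4m_{j-1}\le\frac{4T_{j-1}}{(j-1)^2}\le\frac{16T_{j-1}}{j^2}.
\end{equation}
Hence $T_j\le16T_{j-1}$. Since also $T_1\le2$, we have $S_j\le17S_{j-1}$ for all $j\ge1$. If $u\le j$ is the last stage up to $j$ at which track 1 is reset, the reset rule gives $S_{j-1}\le2S_{u-1}$. Thus
\begin{equation}\label{eq:reset}
S_j\le34S_{u-1}.
\end{equation}
The cap $m\le2^{\gamma j}$ and \eqref{eq:j1} give
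\begin{equation}\label{eq:early}
S_{j_1}\le1+j_1^32^{\gamma j_1}\le C\big(\tilde\kappa+B^\gamma\ell^{4q}\big).
\end{equation}

If $J\le j_1$, then \eqref{eq:early} suffices. Otherwise, let $u<v$ be the last two stages up to $J$ at which track 1 is reset. They exist because it is reset at stages 1 and 2. If $u<j_1$, two applications of \eqref{eq:reset} give $S_J\le34^2S_{j_1}$, and \eqref{eq:early} again suffices.

Suppose $u\ge j_1$. In each stage $j\in[u,v-1]$, at most $2j$ blocks of track 1 are not accepted. By \eqref{eq:len} and $j\ge128$, their total length is at most $32T_{j-1}/j\le T_{j-1}/4$. The reset at stage $v$ means that $S_{v-1}\ge2S_{u-1}$. So the accepted blocks of track 1 in stages $u,\dots,v-1$ have total length at least
\[
S_{v-1}-S_{u-1}-\tfrac14S_{v-1}\ge\tfrac14S_{v-1}.
\]
By \eqref{eq:A}, $S_{v-1}\le4A_J$. Then \eqref{eq:reset} gives $S_J\le136A_J\le C\tilde\kappa$. This proves the bound on $K$.

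\paragraph{Step 6: the output.}
The blocks do not depend on the candidates $z$ or on the comparisons at the ends of the stages. Condition on all blocks, which determines $\mathcal G$ and $J$. On $\mathcal G$, the block selected in stage $J$ is small. By (R3), the average of $\|\nabla f\|$ over its points is at most $14\tau$. By Markov's inequality, the candidate $z_J$ of that stage has $\|\nabla f(z_J)\|>\eps/2$ with conditional probability at most $28\tau/\eps=0.028$.

Let $\eta_j$ be the sum of the norms of the errors of the two mini-batch gradients compared at the end of stage $j$. The true gradient norm at the point kept exceeds the smaller of the two true norms by at most $\eta_j$. Hence every output from the end of stage $J$ onward satisfies
\[
\|\nabla f(\hat\theta)\|\le\|\nabla f(z_J)\|+\sum_{j\ge j_0}\eta_j.
\]
By \eqref{eq:sb} and \eqref{eq:j0}, the sum has expectation at most $0.01\eps$. It exceeds $\eps/2$ with probability at most $0.02$. The total failure probability is at most $0.05+0.028+0.02<0.1$. \qed

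\subsection{Proof of Theorem \ref{thm:lower}}
We use the following known lower bound for parallel queries to an exact oracle.

\begin{lemma}[Arjevani et al.\ \cite{arjevani}, building on \cite{carmon}]\label{lem:chain}
There is an absolute constant $c_0\ge1$ with the following property. For all integers $k,n\ge1$, there are a dimension $d$ and a random function $H\colon\R^d\to\R$ such that $|H|\le c_0k$, $\|\nabla H\|\le c_0k$, and $\nabla H$ is $c_0$--Lipschitz. Put $F(x):=H(x)+\|x\|^2/10$. If a randomized algorithm queries values and gradients of $F$ at up to $n+1$ points in each of $k$ rounds, then with probability at least $0.99$ all of its queries satisfy $\|\nabla F(x)\|\ge1/2$.
\end{lemma}

This is the construction for randomized algorithms in \cite{arjevani}, with the probability of revealing a new coordinate set to one. There, $H(x)=F_T(U^\top\rho(x))$, where $F_T$ is the chain function of \cite{carmon} with $T=\Theta(k)$, $U$ is a random matrix with orthonormal columns, and $\rho$ is a $1$--Lipschitz soft projection. The bounds on $H$ and $\nabla H$ follow from $|F_T|\le12T$ and $\|\nabla F_T\|\le23\sqrt T$.

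We first work at precision $1/4$ with initial point $0$, and rescale at the end. Write $\theta=(x,z,w)\in\R^d\times\R\times\R^{20(k+1)}$.

\paragraph{Step 1: a long noiseless problem.}
Let $a(s)=0$ for $s\le0$, $a(s)=3s^2-2s^3$ on $[0,1]$, and $a(s)=1$ for $s\ge1$. Then $0\le a'\le3/2$, and $a'$ is $6$--Lipschitz. Define $h$ by $h(0)=0$ and $h'(s)=-2c_0\min\{1,\max\{2-s,0\}\}$. Let
\[
f_0(x,z,w):=a(z/k)H(x)+\frac{\|x\|^2}{10}+k\,h(z/k).
\]
The bounds in Lemma \ref{lem:chain} show that $\nabla f_0$ is Lipschitz with an absolute constant. We have $f_0(0)=0$. From $0\le a(s)\le\min\{1,\frac32|s|\}$ and $h(s)\ge-\min\{3c_0,2c_0|s|\}$, we get
\begin{equation}\label{eq:f0}
f_0(x,z,w)\ge-4c_0\min\{k,|z|\}.
\end{equation}
For $z\le k$, we have $\partial_zf_0\le\frac32c_0-2c_0\le-\frac12$. For $z\ge k$, we have $\nabla_xf_0=\nabla F(x)$. Thus
\begin{equation}\label{eq:stat}
\|\nabla f_0(x,z,w)\|\le\tfrac14\quad\Longrightarrow\quad\|\nabla F(x)\|<\tfrac12.
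\end{equation}
The coordinate $z$ places the hard part of the problem at distance $k$ from the initial point. By \eqref{eq:f0}, a perturbation with bounded gradient can then remove almost all of the gap.

\paragraph{Step 2: a short noisy problem.}
Let $\chi$ be the Huber function, equal to $\|v\|^2/2$ for $\|v\|\le1$ and to $\|v\|-1/2$ otherwise. Let $\omega$ be a uniformly random standard basis vector of $\R^{20(k+1)}$, independent of $H$. Define
\[
f_1(x,z,w):=f_0(x,z,w)+4c_0\big(\sqrt{1+z^2}-1\big)+\chi(w-\omega).
\]
There is an absolute constant $L_0$ such that $f_0$ and $f_1$ are both $L_0$--smooth. We have $f_1(0)=1/2$, and \eqref{eq:f0} gives $f_1\ge-4c_0$. Also, $\|\nabla f_1-\nabla f_0\|\le5c_0$ everywhere.

If $\|\nabla f_1(x,z,w)\|\le1/4$, then $\|w-\omega\|\le1/4$. A given point therefore has this property for at most one value of $\omega$.

Let $\pi:=1/(20n)$ and $\xi\sim\mathrm{Bernoulli}(\pi)$. Equip $f_1$ with the oracle
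\[
\mathsf G_\xi(\theta):=\nabla f_0(\theta)+\frac\xi\pi\big(\nabla f_1(\theta)-\nabla f_0(\theta)\big).
\]
It is unbiased for $\nabla f_1$. Since $\E|\xi/\pi-1|^p\le2\pi^{1-p}$ and $q\ge2$,
\[
\big(\E\|\mathsf G_\xi(\theta)-\nabla f_1(\theta)\|^p\big)^{1/p}\le10c_0(20n)^{1/q}\le50c_0n^{1/q}.
\]

\paragraph{Step 3: the method must use its calls slowly.}
Suppose a method solves every realization of $f_0$, with its exact oracle, within $(\infty,n)$. Run it on the random $f_0$, and let $\mathcal E$ be the event $N_k\le n$.

If the method succeeds within $n$ calls and $\mathcal E$ fails, then it succeeds at some $i\le k-1$ with $N_i\le n$. We simulate this part of the run using queries to $F$. In round $i+1$, query the $x$--component of $\hat\theta_i$. If $N_{i+1}\le n$, also query the $x$--components of the points of iteration $i+1$; otherwise stop after this round. The simulation is valid because $\nabla f_0(x,z,w)$ can be computed from $F(x)$ and $\nabla F(x)$. It uses at most $k$ rounds of at most $n+1$ points.

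By \eqref{eq:stat} and Lemma \ref{lem:chain}, the probability of succeeding within $n$ calls outside $\mathcal E$ is at most $0.01$. Hence $\Pr(\mathcal E)\ge2/3-0.01$.

\paragraph{Step 4: the method is slow on the noisy problem.}
Run the method on $f_1$, with the same $H$ and the same internal randomness. With probability at least $0.95$, the first $n$ samples $\xi$ are all zero. If this happens and $\mathcal E$ holds, the two runs agree for $k$ iterations.

The $k+1$ outputs $\hat\theta_0,\dots,\hat\theta_k$ of the run on $f_0$ are independent of $\omega$. The probability that any of them satisfies $\|\nabla f_1\|\le1/4$ is therefore at most $0.05$. So the run on $f_1$ has no such output in its first $k$ iterations with probability at least
\[
2/3-0.01-0.05-0.05>1/2.
\]
Hence, for some fixed $H$ and $\omega$, the method does not solve $f_1$ within $(k,\infty)$.

\paragraph{Step 5: rescaling.}
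Replace $f_i(\theta)$ by $\frac{16L_0\eps^2}{L}f_i\big(\frac{L\theta}{4L_0\eps}\big)$, and rescale the oracles accordingly. The new functions are $L$--smooth, and gradients are multiplied by $4\eps$, so precision $1/4$ becomes $\eps$. The two gaps are at most $64L_0c_0k\eps^2/L$ and $80L_0c_0\eps^2/L$. The noise level of the second problem is at most $200c_0\eps n^{1/q}$. The theorem follows with $c=\max\{80L_0c_0,200c_0\}$. \qed

\subsection{Proof of Theorem \ref{thm:frontier}}
(i) With $r=\eps/L$, we have $\ell=\log(3+B+\kappa)$ and
\[
\tilde\kappa=2\kappa+2\ell^{4q}\le C\big(\kappa+\log^{4q}(2B)\big).
\]
If $\kappa\le B^2$, then $\ell\le C\log(2B)$. Otherwise $B^\gamma\le\sqrt\kappa$ and $\ell^{4q}\le C\sqrt\kappa$. In both cases,
\[
B^\gamma\ell^{4q}\le C\big(\kappa+B^\gamma\log^{4q}(2B)\big).
\]
Finally, $\log^{4q/\gamma}(2B)\le CB$. Substituting these bounds in Theorem \ref{thm:upper} gives (i).

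(ii) Put $k:=\lfloor c'B^\gamma\rfloor\ge1$ and $n:=\lceil C'(1+ck)^{1/\gamma}\rceil$. The hypothesis gives property (i) of Theorem \ref{thm:lower}, so property (ii) fails.

We have $n\le C''(c')^{1/\gamma}B$, where $C''$ depends only on $C'$ and $\gamma$. We also have $B\ge(c')^{-1/\gamma}$. For $c'$ small enough, it follows that $c^qn\le B/2\le B-1$, that is, $c\eps n^{1/q}\le\sigma$. Since $\kappa\ge c$, the problem on which the method fails belongs to $\mathcal P_p(L,\Delta,\sigma)$. \qed

\subsection{Proof of Theorem \ref{thm:rates}}
Fix $L,\Delta,\sigma>0$ and $r=1$. As $\eps\to0$, we have $\ell=O(\log(1/\eps))$, $\tilde\kappa\sim\kappa$, and $B\sim(\sigma/\eps)^q$.

(i) For $q=2$ and $\gamma=2/3$,
\[
B^\gamma\ell^{8}=O\big(\eps^{-4/3}\log^8(1/\eps)\big)=o(\kappa),\qquad
\tilde\kappa^{1/\gamma}=O(\eps^{-3})=o(\kappa B).
\]
Theorem \ref{thm:upper} gives the claim. Its constant is absolute because $p$ and $\gamma$ are fixed.

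(ii) Since $q<q_0+2$, we have $\gamma q<2$, and so $B^\gamma\ell^{4q}=o(\eps^{-2})$. Since $q\ge q_0$, we have $\tilde\kappa^{1/\gamma}=O(\eps^{-2-q_0})=O(\eps^{-2-q})$. Theorem \ref{thm:upper} gives the claim.

(iii) Suppose a method matches tuning at $p$ and at $p'$, and take $L=1$. There is a constant $M$ such that, for small $\eps$, the method solves every problem in $\mathcal P_{p'}(1,1,1)$ within $k:=\lceil M\eps^{-2}\rceil$ iterations.

For $\eps\le1$, every noiseless problem with gap at most $ck\eps^2$ lies in the fixed class $\mathcal P_p(1,c(M+1),1)$. The method solves all of these within $n=O(\eps^{-2-q})$ calls. By Theorem \ref{thm:lower}, applied with index $p'$, it fails within $k$ iterations on some problem with gap at most $c\eps^2$ and noise level
\[
c\eps n^{1/q'}=O\big(\eps^{1-(2+q)/q'}\big).
\]
Since $q'>q+2$, both quantities are below $1$ for small $\eps$. That problem then lies in $\mathcal P_{p'}(1,1,1)$, a contradiction. \qed

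\end{document}
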